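\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}

\title{Asymptotic optimality of Explicit dual control\\
under slow drift and smooth sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies coupled optimal estimation and control for nonlinear systems that drift slowly between measurements and whose sensor is continuously differentiable in the Hellinger sense. The squared estimation error is weighted so as to be comparable with the control cost. The noises need not be Gaussian. It is shown that, on bounded time intervals and uniformly over all feedback policies, the optimal estimation error is asymptotically the trace of a Riccati matrix driven by the Fisher information. Then, the optimal value is shown to converge to that of a deterministic Explicit dual control problem, uniformly as the discount rate vanishes and also for the long-run average cost. This second result requires a torus as state space, nondegenerate process noise, controllability, a localisation assumption and a finite limiting cost. Finally, a dual control problem with a pure control cost is solved to leading order. An agile drone navigates over a smooth map on the torus with no nonzero period, and its target lies in a flat area. Under a small Gaussian drift $\sigma$, its least mean square distance to the target is asymptotic to $3(\kappa\sigma/2)^{2/3}$, where $\kappa$ is the value of a convex experiment design problem.
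\end{abstract}

\section{Introduction}

A controller that sees the state only through a sensor must choose between going where the task requires and going where the state can be measured well. A drone that locates itself by comparing altimeter readings with a map is a typical case, since it learns nothing about its horizontal position over flat ground. This conflict is the dual control problem \cite{feldbaum,barshalom}. It raises two difficulties.

First, its optimal solution is usually out of reach. The state of the Bellman equation is the whole conditional distribution, and an optimal policy anticipates how it will react to each future measurement. This is called the implicit dual effect.

Secondly, the usual substitute has few guarantees. An Explicit dual controller adds a measure of missing information to the cost, typically a predicted covariance, and plans in open loop \cite{tse,platt,mesbah}. Flayac, Dahia, H\'eriss\'e and Jean \cite{flayac} proposed an explanation for this practice. They showed that optimising an estimator and a controller together amounts to adding the optimal estimation error to the control cost, and they suggested reading the information term as an approximation of that error. They left open whether it is one, and how much is lost by giving up the implicit dual effect.

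Answers are known in special cases. For linear Gaussian systems with a controlled sensor, the optimal measurement schedule is deterministic \cite{meier}, and periodic schedules are nearly optimal in the long run \cite{zhao}. For uncontrolled diffusions, Cram\'er--Rao bounds \cite{bobrovsky} and the small-noise efficiency of the Extended Kalman filter \cite{picard} are classical. For a constant unknown parameter, adaptive experiments have an asymptotic optimality theory \cite{paninski,wagenmaker,higbee}. Recent work on dual control treats models whose conditional distribution is Gaussian \cite{wang,maynard}, or optimises after a statistical linearisation \cite{berret}. We know of no result that compares an Explicit dual controller with all feedback policies, with the exact constant, for a nonlinear moving state over an infinite horizon.

In this paper, such a result is proved in the limit where the state moves by $O(\eps)$ between two measurements of fixed quality. The sensor is assumed to be smooth in the Hellinger sense, and the squared error, which is of order $\eps$, receives the weight $1/\eps$. There are three contributions.
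\begin{enumerate}
\item On bounded time intervals, the optimal estimation error is asymptotically given by a Riccati equation solved along the realised controls, uniformly over all policies (Theorem \ref{thm:info}).
\item On a torus and under Assumption \ref{as:global}, the value of the coupled problem converges to that of the deterministic Explicit dual problem, uniformly in the discount rate $r\in[0,1]$, where $r=0$ is the long-run average (Theorem \ref{thm:main}). Open-loop plans, a linear filter and rare relocalisations approach this value.
\item In Terrain-aided navigation, the scheme also solves a regulation problem whose cost has no estimation term. For an agile drone with a target in a flat area, we find the exact leading term of the optimal cost (Theorem \ref{thm:regulation}).
\end{enumerate}
The second result does not follow from the first. For a fixed $\eps$, rare events can eventually defeat any local filter, and Fisher information does not see distant ambiguities. We give maps for which the explicit problem has a finite value while the true value diverges. We also show that, for a nonsmooth sensor, feedback can change the order of the error.

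The proof of Theorem \ref{thm:info} adapts Le Cam's approximation of a smooth model by an exponential family \cite{lecam} to controlled trajectories. Tracking with a linear filter of the score is a standard idea in stochastic approximation \cite{benveniste}, as is sparse forced exploration in adaptive control \cite{kumar}.

Section \ref{sec:notations} fixes the notations and Section \ref{sec:setup} defines the two problems. Section \ref{sec:main} states the main results, which are proved in Sections \ref{sec:info} and \ref{sec:infinite}. Section \ref{sec:tan} treats Terrain-aided navigation. Technical proofs are in the appendices.

\section{Notations}\label{sec:notations}

The state space $\mathcal X$ is $\R^n$ or $\T^n=\R^n/\mathbb Z^n$, with its Euclidean distance $d$. Functions on $\T^n$ are identified with periodic functions, and trajectories are lifted to $\R^n$ when they are subtracted. Euclidean and operator norms are written $|\cdot|$, and $\|\omega\|=\max_k|\omega_k|$ for a finite sequence. The total variation norm is $\|\cdot\|_{\TV}$, and $\preceq$ is the order on symmetric matrices. A \emph{plan} is a right-continuous, piecewise constant control with finitely many switches on each bounded interval. Constants $c,C>0$ may change from line to line and never depend on $\eps$ or on the policy.

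\section{Elements of coupled estimation and control}\label{sec:setup}

\subsection{Setup}

For $\eps>0$, we consider the system
\begin{align}
X_{k+1}=X_k+\eps\, b(X_k,U_k)+\eps\,\xi_k,\qquad X_0=x_0+\sqrt\eps\,\zeta,\label{eq:dyn}
\end{align}
where $U_k\in\mathcal U$, and $\zeta\sim\mathcal N(0,P_0)$ is independent of $(\xi_k)$, with $P_0\succeq0$. Given the past, the observation $Y_k$ has density $\rho(\cdot,X_k,U_k)$ with respect to a $\sigma$-finite measure $\mathrm dy$, and it is independent of $(\xi_j)_{j\ge k}$. Step $k$ takes place at time $t=\eps k$. In one unit of time, the process noise accumulates to $O(\sqrt\eps)$, which is also the accuracy given by $1/\eps$ measurements.

The information $I_k$ consists of $(U_j,Y_j)_{j<k}$ and of an independent random seed. A \emph{policy} chooses the control $U_k$ and the estimate $\widehat X_k$ as measurable functions of $I_k$. The conditional distribution of $X_k$ given $I_k$ is denoted by $\mu_k$.

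\begin{assumption}\label{as:dyn}
The set $\mathcal U$ is a compact metric space. The function $b$ is continuous, and $A=\partial_xb$ exists and is bounded and continuous. The control cost $g^c(x,u)$ is continuous, nonnegative and of polynomial growth. The $\xi_k$ are i.i.d.\ and centred, with covariance $Q$ and finite moments of all orders.
\end{assumption}

\begin{assumption}\label{as:sensor}
The map $(x,u)\mapsto\sqrt{\rho(\cdot,x,u)}\in L^2(\mathrm dy)$ is continuous, and it is differentiable in $x$ with a jointly continuous derivative $\partial_x\sqrt\rho$.
\end{assumption}

The score and the Fisher information are
\begin{align*}
s=\frac{2\,\partial_x\sqrt\rho}{\sqrt\rho}\,\mathbf 1_{\{\rho>0\}},\qquad
F(x,u)=4\int\partial_x\sqrt\rho\;(\partial_x\sqrt\rho)^\top\,\mathrm dy .
\end{align*}
Since $\sqrt\rho\geq0$, its derivative vanishes almost everywhere on $\{\rho=0\}$. Hence $\int ss^\top\rho\,\mathrm dy=F$. Differentiating $\int\rho\,\mathrm dy=1$ gives $\int s\rho\,\mathrm dy=0$.

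\subsection{The coupled problem}

The cost of step $k$ and the expected cost up to time $t$ are
\begin{align*}
c_k=g^c(X_k,U_k)+\eps^{-1}d(X_k,\widehat X_k)^2,\qquad
\mathcal C_\eps(t)=\int_0^t\E\,c_{\lfloor t'/\eps\rfloor}\,\mathrm dt' .
\end{align*}
For a discount rate $r>0$, and for the long-run average, the optimal values are
\begin{align}
V_\eps(r)=\inf_{\text{policies}}\ r\int_0^\infty e^{-rt}\,\mathrm d\mathcal C_\eps(t),\qquad
V_\eps(0)=\inf_{\text{policies}}\ \limsup_{t\to\infty}\frac{\mathcal C_\eps(t)}{t}.\label{eq:coupled}
\end{align}
The first criterion equals $(1-\alpha)\sum_k\alpha^k\E c_k$ with $\alpha=e^{-r\eps}$, so it is the coupled problem of \cite{flayac}. As observed there, the estimate can be optimised first. This replaces $d(X_k,\widehat X_k)^2$ by
\begin{align*}
\tilde g^e_*(\mu_k)=\min_{\hat x}\int d(x,\hat x)^2\,\mu_k(\mathrm dx).
\end{align*}
Multiplying $g^c$ by a constant selects the trade-off between the two objectives.

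\subsection{The Explicit dual problem}

For a plan $u$, let $(x^u,P^u)$ solve
\begin{align}
\dot x=b(x,u),\qquad \dot P=A(x,u)P+PA(x,u)^\top+Q-PF(x,u)P,\label{eq:limit}
\end{align}
from $(x_0,P_0)$, and set
\begin{align*}
\ell(t)=g^c(x^u(t),u(t))+\tr P^u(t),\qquad \mathcal C_0(t)=\int_0^t\ell(t')\,\mathrm dt' .
\end{align*}
The values $V_0(r)$, $r\ge0$, are defined as in \eqref{eq:coupled}, with $\mathcal C_0$ in place of $\mathcal C_\eps$ and with infima over plans. This problem is deterministic and has a finite-dimensional state. Its information term is $\tr P$.

\section{Main results}\label{sec:main}

The controls of a policy define a random plan $U(t)=U_{\lfloor t/\eps\rfloor}$. Theorem \ref{thm:info} shows that the information term of this plan approximates the optimal estimation error.

\begin{theorem}\label{thm:info}
Under Assumptions \ref{as:dyn} and \ref{as:sensor}, for any $T>0$ and uniformly for $x_0$ in a compact set,
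\begin{align}
\lim_{\eps\to0}\ \sup_{\text{policies}}\ \max_{k\le T/\eps}\
\E\left|\eps^{-1}\tilde g^e_*(\mu_k)-\tr P^U(\eps k)\right|&=0,\label{eq:info}\\
\lim_{\eps\to0}\ \inf_{\text{policies}}\mathcal C_\eps(T)&=\inf_{\text{plans}}\mathcal C_0(T).\label{eq:finite}
\end{align}
\end{theorem}

\begin{remark}
The posterior Cram\'er--Rao bound \cite{tichavsky} averages the Fisher information before solving the Riccati equation. Theorem \ref{thm:info} solves it first, and the order matters. For example, take $A=0$ and $Q=\Id$ in the plane, and let a coin decide which coordinate is measured for the whole run. The averaged information is nonsingular, but $\tr P^U(t)\geq t$ for both outcomes.
\end{remark}

An infinite horizon requires global assumptions.

\begin{assumption}\label{as:global}
The state space is $\T^n$, $Q$ is positive definite, and the following hold.
\begin{enumerate}
\item[(a)] \emph{Controllability.} There is $\tau>0$ such that any state of $\dot x=b(x,u)$ can be steered to any state at time $\tau$ by a plan.
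\item[(b)] \emph{Localisation.} For any $\delta>0$, there is a plan $u$ on some interval $[0,T_\delta]$ with the following property. If two of its trajectories satisfy $\rho(\cdot,x(t),u(t))=\rho(\cdot,x'(t),u(t))$ for all $t<T_\delta$, then $d(x(T_\delta),x'(T_\delta))<\delta$.
\item[(c)] \emph{Finite cost.} $V_0(0)<+\infty$.
\end{enumerate}
\end{assumption}

The plans in (b) may be expensive, and they need not resemble the optimal ones.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:dyn}, \ref{as:sensor} and \ref{as:global},
\begin{align*}
\lim_{\eps\to0}\ \sup_{0\le r\le1}\ |V_\eps(r)-V_0(r)|=0,
\end{align*}
and $V_0(0)$ does not depend on $(x_0,P_0)$. Moreover, for any $r\in[0,1]$, any $\theta>0$ and all small $\eps$, a cost of at most $V_\eps(r)+\theta$ is achieved by a succession of open-loop plans, combined with the linear filter \eqref{eq:filter} and the relocalisation of Lemma \ref{lem:reloc}.
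\end{theorem}

Thus, under these assumptions, nothing is gained at leading order by planning how to react to future measurements. The next result shows that this depends on the smoothness of the sensor.

\begin{proposition}\label{prop:threshold}
Let $\mathcal X=\R$, $b=0$, $X_0=0$, $\xi_k\sim\mathcal N(0,1)$, $\mathcal U=[-1,1]$ and $Y_k=\mathbf 1_{\{X_k\ge U_k\}}$. For small $\eps$ and $1/(2\eps)\le k\le1/\eps$, a feedback policy achieves $\E|X_k-\widehat X_k|^2\le C\eps^2$. For any deterministic control sequence and any estimator, $\E|X_k-\widehat X_k|^2\ge c\,\eps^{5/3}$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:threshold}.
\end{proof}

\section{The information term and the optimal estimation error}\label{sec:info}

The score may be unbounded, so we use its truncated and centred version
\begin{align*}
\psi_m(y,x,u)=s\,\mathbf 1_{\{|s|\le m\}}-\int s\,\mathbf 1_{\{|s|\le m\}}\,\rho\,\mathrm dy .
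\end{align*}

\begin{lemma}\label{lem:score}
Under Assumption \ref{as:sensor}, the following hold uniformly for $(x,u)$ in a compact set.
\begin{enumerate}
\item[(i)] $\int|\psi_m-s|^2\rho\,\mathrm dy\to0$ as $m\to\infty$.
\item[(ii)] Let $m=\eps^{-1/4}$, let $z$ stay bounded, and let $x'=x+\sqrt\eps z+o(\sqrt\eps)$. Then
\begin{align*}
\varphi:=\log\int e^{\sqrt\eps z^\top\psi_m}\rho\,\mathrm dy=\tfrac\eps2\,z^\top Fz+o(\eps),
\end{align*}
and the density $\tilde\rho=e^{\sqrt\eps z^\top\psi_m-\varphi}\rho$ satisfies $\int\sqrt{\tilde\rho\,\rho(\cdot,x',u)}\,\mathrm dy=1-o(\eps)$.
\item[(iii)] For any $\theta>0$, there are $m$ and $C$ such that, for all $D\in\R^n$ and for $Y$ with density $\rho(\cdot,x+D,u)$,
\begin{align*}
|\E\psi_m(Y,x,u)-F(x,u)D|&\le(\theta+C|D|)|D|,\\
\operatorname{Cov}\psi_m(Y,x,u)&\preceq F(x,u)+(\theta+C|D|)\Id .
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
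See Appendix \ref{app:score}.
\end{proof}

Fix $T$ and let $k\le T/\eps$. The scaled noise path is $W_k=\zeta+\sqrt\eps\sum_{j<k}\xi_j$. By Donsker's theorem and Skorokhod's representation, it can be coupled with a centred Gaussian path $W'$ of the same covariance so that $\|W-W'\|\to0$ in probability. We take $W'$ independent of the data given $W$.

For the realised controls, define the noise-free trajectory and the linearised deviation caused by a path $\omega$:
\begin{align*}
\bar x_{k+1}=\bar x_k+\eps b(\bar x_k,U_k),\quad \bar x_0=x_0,\qquad
z_k(\omega)=\omega_k+\eps\sum_{j<k}A_jz_j(\omega).
\end{align*}
Here and below, $A_j$ and $F_j$ are evaluated at $(\bar x_j,U_j)$. The points $\bar x_k$ stay in a compact set. Gronwall's lemma gives, uniformly in the controls,
\begin{align}
|X_k-\bar x_k|\le C\sqrt\eps\,\|W\|,\qquad |z_k(\omega)|\le C\|\omega\|,\qquad
\frac{X_k-\bar x_k}{\sqrt\eps}=z_k(W')+o(1).\label{eq:gronwall}
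\end{align}
The last estimate holds whenever $\|W'\|$ stays bounded and $\|W-W'\|\to0$. Finally, let
\begin{align}
P_{k+1}=(\Id+\eps A_k)\,P_k(\Id+\eps F_kP_k)^{-1}(\Id+\eps A_k)^\top+\eps Q.\label{eq:kalman}
\end{align}

\begin{lemma}\label{lem:bvm}
Under Assumptions \ref{as:dyn} and \ref{as:sensor}, there are $I_k$-measurable vectors $\hat z_k$ such that
\begin{align*}
\E\left\|\mathrm{Law}(z_k(W')\mid I_k)-\mathcal N(\hat z_k,P_k)\right\|_{\TV}\longrightarrow0,
\end{align*}
uniformly in the policy, in $k\le T/\eps$ and in $x_0$ in a compact set.
\end{lemma}
\begin{proof}
See Appendix \ref{app:bvm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
The matrices $P_k$ are bounded by those obtained with $F=0$. Equation \eqref{eq:kalman} is therefore an Euler scheme for \eqref{eq:limit}, up to $O(\eps^2)$ per step. It follows that $P_k-P^U(\eps k)\to0$ and $\bar x_k-x^U(\eps k)\to0$, uniformly in the controls.

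By \eqref{eq:gronwall}, $\E|z_k(W')|^4\le C$. Suppose that a law with fourth moment at most $R$ is within a small distance $\theta$ of $\mathcal N(\hat z_k,P_k)$ in total variation. Then $|\hat z_k|\le C_R$, and the first two moments of the two laws differ by at most $C_R\sqrt\theta$. Hence Lemma \ref{lem:bvm} gives
\begin{align*}
\tr\operatorname{Cov}(z_k(W')\mid I_k)-\tr P_k\to0
\end{align*}
in probability. This difference is bounded in $L^2$, so it also tends to zero in $L^1$. By \eqref{eq:gronwall}, $(X_k-\bar x_k)/\sqrt\eps-z_k(W')\to0$ in $L^2$. This proves \eqref{eq:info} on $\R^n$.

On $\T^n$, $\tilde g^e_*(\mu_k)$ is at most the conditional variance of the lifted state. Let $\hat x$ be an optimal estimate, lifted to the point nearest to $\bar x_k$. Optimality and the triangle inequality give $|\hat x-\bar x_k|\le2\,\E[|X_k-\bar x_k|^2\mid I_k]^{1/2}$, so that $\E|X_k-\hat x|^4\le C\eps^2$. Moreover, $d(X_k,\hat x)=|X_k-\hat x|$ when the latter is at most $1/2$. The two optimal errors thus differ by $O(\eps^2)$ in $L^1$, and \eqref{eq:info} holds again.

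By \eqref{eq:gronwall}, $\E|g^c(X_k,U_k)-g^c(x^U(\eps k),U_k)|\to0$ uniformly. With the optimal estimator, $\mathcal C_\eps(T)$ is therefore within $o(1)$ of the expected explicit cost of the random plan $U$. Each realisation of $U$ is a plan, which gives the lower bound in \eqref{eq:finite}. For the upper bound, take $U_k=u(\eps k)$ for a nearly optimal plan $u$. This modifies $u$ on a set of measure $O(\eps)$. The explicit cost is equicontinuous in $x_0$, so finitely many plans suffice for a compact set of initial states.
\end{proof}

\section{Explicit dual control over an infinite horizon}\label{sec:infinite}

Assumptions \ref{as:dyn}, \ref{as:sensor} and \ref{as:global} hold throughout this section.

\subsection{Choice of a plan}

Let $L(T)$ be the infimum of $\int_0^T\ell$ over all plans and all initial states, with $P(0)=0$. The Riccati flow is monotone in its initial condition, so $L(T+T')\ge L(T)+L(T')$. By Fekete's lemma,
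\begin{align}
\overline V:=\lim_{T\to\infty}\frac{L(T)}T=\sup_{T>0}\frac{L(T)}T\le V_0(0)<+\infty.\label{eq:vbar}
\end{align}
The definition of $L(T)$ grants perfect knowledge of the initial state. The next lemma extracts a piece of a good plan that depends little on this knowledge. For a solution of \eqref{eq:limit}, let $\Phi(t,t')$ be the transition matrix of $A-PF$. Then
\begin{align}
P(t)=\Phi(t,0)P(0)\Phi(t,0)^\top+\int_0^t\Phi(t,t')\,(Q+PFP)(t')\,\Phi(t,t')^\top\,\mathrm dt'.\label{eq:voc}
\end{align}

\begin{lemma}\label{lem:plan}
For all large $T$, there are $H\in[T-2T^{3/4},T]$, a plan on $[0,H]$ and an associated solution $(x,P)$ of \eqref{eq:limit}, with $P\succeq0$, such that
\begin{align*}
\int_0^H\ell\le\overline VT+1,\qquad
\tr P(H)+\int_0^H|\Phi(t,0)|^2\,\mathrm dt\le CT^{1/4},\qquad
|\Phi(H,0)|^2\le CT^{-1/2}.
\end{align*}
The constant $C$ does not depend on $T$.
\end{lemma}
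\begin{proof}
Take a solution on $[0,T]$ with $P(0)=0$ and cost at most $L(T)+1\le\overline VT+1$. Since $Q$ is positive definite, \eqref{eq:voc} gives
\begin{align*}
\int_0^T\!\int_{t'}^T|\Phi(t,t')|^2\,\mathrm dt\,\mathrm dt'\le C\int_0^T\tr P\le CT.
\end{align*}
Hence some $t_1\le T^{3/4}$ satisfies $\int_{t_1}^T|\Phi(t,t_1)|^2\mathrm dt\le CT^{1/4}$. The function $\tr P(t)+T^{3/4}|\Phi(t,t_1)|^2$ then has integral at most $CT$ on $[T-T^{3/4},T]$. It is thus at most $CT^{1/4}$ at some point $t_2$ of this interval. Restrict the solution to $[t_1,t_2]$ and shift time.
\end{proof}

\subsection{The controller}

Let $u$ be any plan on a bounded interval and $(x,P)$ an associated solution of \eqref{eq:limit}. We apply $U_k=u(\eps k)$, start $\bar x_k$ from $x(0)$, and estimate the state by $\widehat X_k=\bar x_k+\widehat D_k$, where $\widehat D_0=0$ and
\begin{align}
\widehat D_{k+1}=(\Id+\eps A_k)\widehat D_k+\eps P(\eps k)\big(\psi_m(Y_k,\bar x_k,U_k)-F_k\widehat D_k\big).\label{eq:filter}
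\end{align}

\begin{lemma}\label{lem:filter}
For any $\theta>0$, there are $m$ and $C$, depending on $\theta$ and on $(u,x,P)$, such that the following holds for all small $\eps$. If $X_0=x(0)+\sqrt\eps z$ with $z\in\R^n$, then, with $\Phi=\Phi(\eps k,0)$,
\begin{align*}
(X_k-\widehat X_k)/\sqrt\eps=\Phi z+N_k+R_k .
\end{align*}
Here $\E N_k=0$, $\E|N_k|^8\le C$, and, with $Z=|z|+\max_k|\sqrt\eps\sum_{j<k}\xi_j|$,
\begin{align*}
\E|N_k|^2&\le\tr\big(P(\eps k)-\Phi P(0)\Phi^\top\big)+\theta+C\sqrt\eps\,(1+|z|),\\
|R_k|&\le(\theta+C\sqrt\eps Z)Z .
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:filter}.
\end{proof}

A \emph{cycle} starts from an estimate $\hat x$ and has two parts. The \emph{transfer} applies $\lceil\tau/\eps\rceil$ controls whose noise-free trajectory leads from $\hat x$ to within $C\sqrt\eps$ of the point $x(0)$ of Lemma \ref{lem:plan}. This trajectory serves as the estimate. The plan of Lemma \ref{lem:plan} is then run for $\lfloor H/\eps\rfloor$ steps with the filter \eqref{eq:filter}. The cost of the cycle is $\eps\sum c_k$.

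\begin{lemma}\label{lem:cycle}
Transfers exist. For all large $T$, there are $m$, $\delta>0$ and $C_T$ such that the following holds for all small $\eps$. If a cycle starts with error $\sqrt\eps\,e\le\delta$ and ends with error $\sqrt\eps\,e'$, then
\begin{align*}
\E[\mathrm{cost}]\le\overline VT+CT^{1/4}(1+e^2),\qquad
\E e'^2\le\tfrac12e^2+CT^{1/4},\qquad
\PP(\sqrt\eps\,e'>\delta)\le C_T\eps^4 .
\end{align*}
The constant $C$ does not depend on $T$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:cycle}.
\end{proof}

A cycle need not correct an error larger than $\delta$. Such errors are removed by the following procedure.

\begin{lemma}\label{lem:reloc}
For any $\delta>0$, there are a plan of fixed finite duration and an estimator of the final state whose error exceeds $\delta$ with probability at most $C\eps^4$, whatever the initial state.
\end{lemma}
\begin{proof}
See Appendix \ref{app:reloc}.
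\end{proof}

The \emph{cyclic controller} repeats \emph{epochs}. An epoch consists of $\lceil\eps^{-2}\rceil$ cycles followed by one relocalisation, whose output initialises the next epoch.

\subsection{Bounds that are uniform in time}

\begin{proposition}\label{prop:uniform}
For any $\theta>0$, there is $C_\theta$ such that, for all small $\eps$ and all $t\ge0$:
\begin{enumerate}
\item[(i)] every policy satisfies $\mathcal C_\eps(t)\ge(\overline V-\theta)t-C_\theta$;
\item[(ii)] a cyclic controller with initial error $\sqrt\eps\,e_0$ satisfies $\mathcal C_\eps(t)\le(\overline V+\theta)t+C_\theta(1+\E e_0^2)$, provided that $\E e_0^4$ stays bounded as $\eps\to0$.
\end{enumerate}
Likewise, (i) holds for $\mathcal C_0$ and every plan, and (ii) holds for $\mathcal C_0$ and some plan, with $\tr P_0$ in place of $\E e_0^2$.
\end{proposition}
\begin{proof}
(i) Choose $T$ with $L(T)\ge(\overline V-\theta/2)T$, and cut time into windows of $\lceil T/\eps\rceil$ steps. At the start of a window, condition on the whole past, including the state. What remains is a policy for a system with known initial state, that is, with $P_0=0$. By \eqref{eq:finite}, the window costs at least $L(T)-o(1)$, uniformly in the past. Summing over the windows gives (i). For plans, $\mathcal C_0(t)\ge L(t)\geq\lfloor t/T\rfloor L(T)$.

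(ii) Fix a large $T$, and take $\delta$ from Lemma \ref{lem:cycle}. Every epoch starts with error at most $\delta$, except with probability $O(\eps^2)$. For the first epoch this is Markov's inequality, and for the others it is Lemma \ref{lem:reloc}.

Within an epoch, let $\sqrt\eps e_j$ be the error at the start of cycle $j$, and let $G_j$ be the event that $\sqrt\eps e_i\le\delta$ for all $i\le j$. Lemma \ref{lem:cycle} gives $\PP(G_j^c)=O(\eps^2)$. As $c_k\le C/\eps$ on the torus, $G_j^c$ contributes $O(\eps)$ to the expected cost of cycle $j$. The numbers $a_j=\E[e_j^2\mathbf 1_{G_j}]$ satisfy $a_{j+1}\le a_j/2+CT^{1/4}$. The first $J$ cycles of the epoch therefore cost at most
\begin{align*}
J\big(\overline VT+CT^{1/2}+O(\eps)\big)+CT^{1/4}a_0 .
\end{align*}
In the first epoch, $a_0\le\E e_0^2$. In the later ones, $a_0\le\delta^2/\eps$, and the preceding relocalisation also costs $O(1/\eps)$. These two charges always come after $\lceil\eps^{-2}\rceil$ completed cycles, so they add $O(\eps)$ per cycle. Each cycle lasts at least $T-2T^{3/4}$. Hence
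\begin{align*}
\mathcal C_\eps(t)\le\big(\overline V+CT^{-1/4}+O(\eps)\big)t+C_T(1+\E e_0^2),
\end{align*}
which gives (ii) for $T$ large and then $\eps$ small.

For the explicit problem, alternate exact transfers with the plan of Lemma \ref{lem:plan}. For any gain $G(t)$, completing the square shows that the Riccati solution is at most the solution of
\begin{align*}
\dot\Sigma=(A-GF)\Sigma+\Sigma(A-GF)^\top+Q+GFG^\top,\qquad\Sigma(0)=P_0 .
\end{align*}
Take $G=0$ during transfers, and let $G$ be the matrix $P$ of Lemma \ref{lem:plan} otherwise. A transfer turns $\tr\Sigma=e^2$ into at most $C(1+e^2)$. Along the plan that follows, \eqref{eq:voc} gives $\tr\Sigma\le\tr P+C|\Phi(t,0)|^2(1+e^2)$. The first two bounds of Lemma \ref{lem:cycle} thus hold for $\tr\Sigma$, and the same summation applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:uniform} gives $V_0(0)=\overline V$, which does not depend on $(x_0,P_0)$. By compactness, it suffices to show that $V_\eps(r_\eps)-V_0(r_\eps)\to0$ whenever $r_\eps\to r\in[0,1]$.

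Suppose that $r=0$. A cost discounted at a rate $r'>0$ equals $r'^2\int_0^\infty e^{-r't}\mathcal C(t)\,\mathrm dt$. By Proposition \ref{prop:uniform}, both values are then within $\theta+r_\eps C_\theta(1+\tr P_0)$ of $\overline V$. This also holds when $r_\eps=0$, and $\theta$ is arbitrary.

Suppose that $r>0$. Let $V^T=\inf r\int_0^Te^{-rt}\ell\,\mathrm dt$, so that $V^T\le V_0(r)<\infty$. Costs are nonnegative, and $\ell$ is bounded on $[0,T]$ uniformly over plans. By \eqref{eq:info} and the argument for \eqref{eq:finite}, the lower limits of both $V_\eps(r_\eps)$ and $V_0(r_\eps)$ are at least $V^T$.

Now take a plan within $1/T$ of $V^T$, with $T\geq1$. Then $\int_0^Te^{-rt}(1+\tr P)\,\mathrm dt\le C$, where $C$ does not depend on $T$. So there is $t_*\le T$ with
\begin{align*}
e^{-rt_*}(1+\tr P(t_*))\le C/T .
\end{align*}
Follow the plan until $t_*$ with the filter \eqref{eq:filter}. By Lemma \ref{lem:filter} with $z=\zeta$, the scaled mean square error exceeds $\tr P$ by an arbitrarily small amount, and the scaled fourth moment is bounded. At time $t_*$, switch to the cyclic controller of Proposition \ref{prop:uniform} with $\theta=1$. The remaining discounted cost is at most $C/T+o(1)$. The same concatenation works for plans. Hence both upper limits are at most $V^T+C/T$, and we let $T\to\infty$.

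The controllers used in the two cases have the stated form.
\end{proof}

\section{Application to Terrain-aided navigation}\label{sec:tan}

A drone flies at a known altitude over a map $h\in C^1(\T^2)$. At horizontal position $x$, it observes $h(x)+\eta_k$. The $\eta_k$ are i.i.d.\ with a density $\rho_\eta$ such that $\sqrt{\rho_\eta}\in H^1(\R)$. This allows Gaussian noise and many bounded noises, but not uniform noise. Assumption \ref{as:sensor} holds, with
\begin{align*}
F(x)=\iota\,\nabla h(x)\nabla h(x)^\top,\qquad \iota=4\int\big((\sqrt{\rho_\eta})'\big)^2 .
\end{align*}
A \emph{period} of $h$ is a point $p\in\T^2$ such that $h(\cdot+p)=h$.

\subsection{Which maps allow navigation}

\begin{proposition}\label{prop:tan}
Let $b(x,u)=u$ with $|u|\le U_{\max}$ and $U_{\max}>0$. Let $\xi_k\sim\mathcal N(0,Q)$ with $Q$ positive definite, and let $g^c\geq0$ be continuous. If $h$ has no nonzero period, then Theorem \ref{thm:main} applies. Otherwise, $V_\eps(0)\ge c/\eps$.
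\end{proposition}
\begin{proof}
Suppose that $h$ has no nonzero period. Controllability is clear. For $x\ne x'$, some shift $w$ satisfies $h(x+w)\ne h(x'+w)$. By compactness, finitely many shifts separate all pairs with $d(x,x')\ge\delta$. Translations preserve distances, so a plan whose displacement visits these shifts satisfies Assumption \ref{as:global}(b).

The gradients of $h$ span $\R^2$, since $h$ would otherwise be constant along a direction. Choose two points with independent gradients $v_1,v_2$, and a periodic tour that pauses for one unit of time at each. During the pause at point $i$, the function $p_i=v_i^\top Pv_i$ solves $\dot p_i=v_i^\top Qv_i-\iota p_i^2$. It ends the pause below a constant, whatever its initial value, and grows at most linearly in between. So $P$ is bounded and Assumption \ref{as:global}(c) holds.

Now let $p\ne0$ be a period. The increment $\eps\xi_k$ has a density bounded below on $\T^2$. It can thus be generated as a uniform variable with some probability $q>0$, independently at each step. Adding $p$ to the first uniform increment preserves the law of the noise. It shifts all later states by $p$ and changes no observation, control or estimate. Since $d(x,\hat x)^2+d(x+p,\hat x)^2\ge d(p,0)^2/2$, we get
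\begin{align*}
\E\,d(X_k,\widehat X_k)^2\ge\big(1-(1-q)^k\big)\,d(p,0)^2/4 .
\end{align*}
Averaging over $k$ proves the claim.
\end{proof}

The gradients of a map with a nonzero period can still span $\R^2$, in which case $V_0(0)$ is finite. Assumption \ref{as:global}(b) therefore cannot be dropped.

\subsection{Reduction to a convex experiment design}

We call the drone \emph{agile} if it can also move by any commanded offset between two measurements. Its position is then $X_k+w_k$, with an additional control $w_k\in\T^2$. For a finite nonnegative measure $\nu$ on $\T^2$, let $M(\nu)=\int F\,\mathrm d\nu$. We set $\tr M^{-1/2}=+\infty$ when $M$ is singular.

\begin{proposition}\label{prop:design}
In the setting of Proposition \ref{prop:tan}, let the drone be agile, let $h$ have no nonzero period, and let $Q=\Id$. Let the control cost be $g(X_k+w_k)$, with $g\ge0$ continuous. Then
\begin{align}
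\lim_{\eps\to0}V_\eps(0)=\min_{\nu(\T^2)=1}\left\{\int g\,\mathrm d\nu+\tr M(\nu)^{-1/2}\right\},\label{eq:design}
\end{align}
and some minimiser is supported on at most four points.
\end{proposition}
\begin{proof}
Theorem \ref{thm:main} applies as before, so the limit is $\overline V$. The pairs $(\int g\,\mathrm d\nu,M(\nu))$ form the convex hull of a compact subset of $\R^4$. The objective is lower semicontinuous and strictly increasing in the first coordinate. It is therefore minimised at a boundary point, which is a mixture of at most four points by Carath\'eodory's theorem.

Let $\nu$ be such a minimiser, and let $x+w$ visit its atoms cyclically, for times proportional to their weights. As the period tends to zero, the Riccati solution on $[0,T]$ with $P(0)=0$ tends to the solution of $\dot P=\Id-PM(\nu)P$. The latter stays below its equilibrium $M(\nu)^{-1/2}$. Hence $L(T)/T$, and so $\overline V$, is at most the right-hand side of \eqref{eq:design}.

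Conversely, we may take $P_0=\Id$. For any plan, $J=P^{-1}$ solves $\dot J=F-J^2$. Denote time averages on $[0,T]$ by a bar, and let $\nu_T$ be the occupation law of $x+w$. Jensen's inequality gives $\bar J^2\preceq\overline{J^2}\preceq M(\nu_T)+\Id/T$, and then
\begin{align*}
\overline{\tr P}\ge\tr\bar J^{-1}\ge\tr\big(M(\nu_T)+\Id/T\big)^{-1/2}.
\end{align*}
Let $T\to\infty$ along a sequence on which $\nu_T$ converges. This gives the reverse inequality for $V_0(0)=\overline V$.
\end{proof}

The last term of \eqref{eq:design} belongs to Kiefer's family of design criteria \cite{kiefer}. In this example, the limiting control problem reduces to the choice of four waypoints and of the time spent at each.

\subsection{A dual control problem without an estimation cost}

We finally remove the estimation term and its weight. The position of an agile drone is $Z_k=S_k+w_k\in\T^2$. The drift satisfies $S_0=0$ and $S_{k+1}=S_k+\sigma\xi_k$, with $\xi_k\sim\mathcal N(0,\Id)$. The offset $w_k$ is chosen from the past measurements $Y_j=h(Z_j)+\eta_j$. The only objective is to stay near the origin:
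\begin{align*}
\mathcal J(\sigma)=\inf_{\text{policies}}\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\E\,d(Z_k,0)^2 .
\end{align*}
When the ground is flat around the origin, the drone must leave its target in order to find it. This is a version of the light--dark problem of \cite{platt}.

\begin{theorem}\label{thm:regulation}
Let $h\in C^1(\T^2)$ have no nonzero period and be constant near the origin, and let $\sqrt{\rho_\eta}\in H^1(\R)$. Set
\begin{align*}
\kappa=\inf\left\{\tr M(\nu)^{-1/2}:\ \nu\ge0\text{ finite},\ \int d(x,0)^2\,\nu(\mathrm dx)=1\right\}.
\end{align*}
Then $0<\kappa<+\infty$ and, as $\sigma\to0$,
\begin{align*}
\mathcal J(\sigma)=(3+o(1))\left(\frac{\kappa\sigma}{2}\right)^{2/3}.
\end{align*}
This value is approached by running the cyclic controller at regularly spaced steps and aiming at the estimated target in between.
\end{theorem}
\begin{proof}
See Appendix \ref{app:regulation}.
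\end{proof}

\begin{remark}
The exponent $2/3$ is familiar in learning problems with drifting parameters, see for instance \cite{keskin}. Theorem \ref{thm:regulation} identifies the constant for this problem. It is the minimum of $a+\sigma\kappa a^{-1/2}$ over the probing cost $a$. At that minimum, probing accounts for one third of the total and the estimation error for two thirds.
\end{remark}

\section{Conclusion}

Under slow drift and for smooth sensors, the trace of the Fisher--Riccati matrix approximates the optimal estimation error on bounded time intervals, whatever the policy. On a torus and under Assumption \ref{as:global}, minimising this term together with the control cost is asymptotically optimal over an infinite horizon. This proves, in that regime, the interpretation of Explicit dual control proposed in \cite{flayac}, and it yields the leading term of the optimal cost in a navigation problem with a pure control objective. We have not obtained a rate of convergence in $\eps$. Unbounded state spaces, such as that of a double integrator, are covered on bounded time intervals only.

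\appendix

\section{Proof of Proposition \ref{prop:threshold}}\label{app:threshold}

Let $U_0=0$, $U_{k+1}=U_k+\eps(2Y_k-1)$ and $\widehat X_k=U_k$. These controls are admissible for $k\le1/\eps$. The error $a_k=(X_k-U_k)/\eps$ satisfies
\begin{align*}
\E[\cosh a_{k+1}\mid a_k]=e^{1/2}\cosh(|a_k|-1)\le e^{-1/2}\cosh a_k+C .
\end{align*}
Hence $\E a_k^2\le C$.

Now fix a control sequence, and let $j=\lfloor c_0\eps^{-1/3}\rfloor$. The density of $X_{k-j}$ is at most $C/\sqrt\eps$. So $X_{k-j}$ is within $2\eps\sqrt j$ of one of $U_{k-j},\dots,U_{k-1}$ with probability at most $Cj^{3/2}\sqrt\eps$. This is below $1/2$ for a small $c_0$.

Condition on a past up to step $k-j$ for which this does not happen. By Kolmogorov's inequality, the state stays within $2\eps\sqrt j$ of $X_{k-j}$ for the next $j$ steps with probability at least $3/4$. On that event the new observations, and hence $\widehat X_k$, take values determined by the past. But $X_k$ lies within $\eps\sqrt j/2$ of any such value with probability at most $(2\pi)^{-1/2}<1/2$. The mean square error is thus at least $\eps^2j/32$. \qed

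\section{Proof of Lemma \ref{lem:score}}\label{app:score}

(i) It suffices to show that
\begin{align*}
\int|\partial_x\sqrt\rho|^2\,\mathbf 1_{\{2|\partial_x\sqrt\rho|>m\sqrt\rho\}}\,\mathrm dy\to0
\end{align*}
along any sequence $(x_i,u_i)\to(x,u)$ with $m_i\to\infty$. Along a subsequence, $\sqrt\rho$ and its derivative converge in $L^2$ and almost everywhere. Where $\rho(\cdot,x,u)>0$, the indicator tends to zero. Elsewhere the limit of the derivative is zero. The generalised dominated convergence theorem gives the claim.

(ii) Let $a=\sqrt\eps z^\top\psi_m$. Then $|a|\le C\eps^{1/4}$ and $\int a\rho=0$, while $\int a^2\rho=\eps z^\top Fz+o(\eps)$ by (i). Taylor's formula gives the expansion of $\varphi$. It also gives, in $L^2$,
\begin{align*}
\sqrt{\tilde\rho}=\sqrt\rho\,(1+a/2)+O(\eps^{3/4})=\sqrt\rho+\sqrt\eps\,z^\top\partial_x\sqrt\rho+o(\sqrt\eps).
\end{align*}
By Assumption \ref{as:sensor}, $\sqrt{\rho(\cdot,x',u)}$ has the same expansion. These two unit vectors of $L^2$ are at distance $o(\sqrt\eps)$, so their inner product is $1-o(\eps)$.

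(iii) For a fixed $m$, the function $\psi_m$ is bounded. Assumption \ref{as:sensor} then gives
\begin{align*}
\E\psi_m=\Big(\int\psi_ms^\top\rho\Big)D+o(|D|),\qquad
\E\psi_m\psi_m^\top=\int\psi_m\psi_m^\top\rho+O(|D|).
\end{align*}
By (i), both integrals are within $\theta/2$ of $F$ for a large $m$. This proves the bounds for small $|D|$. For the other values of $D$, they follow from the boundedness of $\psi_m$ by enlarging $C$. \qed

\section{Proof of Lemma \ref{lem:bvm}}\label{app:bvm}

All estimates below are uniform in the policy, in $k$ and in $x_0$. Let $\Pi$ be the law of $(W,W')$, and let $\PP_\omega$ be the law of $I_k$ when the noise path is $\omega$. Under $\PP_0$, the observation $Y_j$ has conditional density $\rho(\cdot,\bar x_j,U_j)$. With $m=\eps^{-1/4}$, define
\begin{align*}
\lambda(\omega')&=\sqrt\eps\sum_{j<k}z_j(\omega')^\top\psi_m(Y_j,\bar x_j,U_j),\\
\Lambda(\omega')&=\exp\Big(\lambda(\omega')-\frac\eps2\sum_{j<k}z_j(\omega')^\top F_jz_j(\omega')\Big).
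\end{align*}

\emph{Approximation of the likelihood.} Suppose that $\|\omega'\|\le R$ and $\|\omega-\omega'\|\to0$. Run the policy with observations drawn from the densities $\tilde\rho$ of Lemma \ref{lem:score}(ii), at $x=\bar x_j$ and $z=z_j(\omega')$. By the expansion of $\varphi$, the resulting law has density $(1+o(1))\Lambda(\omega')$ with respect to $\PP_0$.

By \eqref{eq:gronwall}, each of its conditional densities has Hellinger affinity $1-o(\eps)$ with the corresponding one of $\PP_\omega$, for every history. Integrating from the last observation backwards, the two laws have affinity at least $(1-o(\eps))^k\to1$. Therefore
\begin{align}
\|\PP_\omega-\Lambda(\omega')\PP_0\|_{\TV}\to0.\label{eq:lan}
\end{align}
Choose $\delta_\eps\to0$ and $R_\eps\to\infty$ slowly enough that $G=\{\|\omega'\|\le R_\eps,\ \|\omega-\omega'\|\le\delta_\eps\}$ satisfies $\Pi(G)\to1$ and that \eqref{eq:lan} is uniform on $G$. The joint law of $(W,W',I_k)$ is then within $o(1)$ of $\mathbf 1_G\Lambda\cdot(\Pi\otimes\PP_0)$.

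\emph{Removal of the restriction to $G$.} Define the functions of the data
\begin{align*}
a=\int_G\Lambda\,\mathrm d\Pi,\qquad a'=\int_{G^c}\Lambda\,\mathrm d\Pi,\qquad
\widehat\Pi=\frac{\Lambda\,\Pi}{a+a'} .
\end{align*}
Then $\|\mathbf 1_G\Lambda\Pi-a\widehat\Pi\|_{\TV}\le2\min(a,a')$. We show that this tends to zero in $L^1(\PP_0)$.

For fixed data, $\lambda$ is linear in $\omega'$, so it is a centred Gaussian variable under $\Pi$. Let $v$ be its variance. For fixed $\omega'$, $\lambda$ is a sum of martingale increments under $\PP_0$. Hence $\E_0v\le C\E\|W'\|^2\le C$. The Cauchy--Schwarz inequality gives $a'\le\Pi(G^c)^{1/2}e^{v}$, so $a'\to0$ in $\PP_0$-probability.

Next, fix $R$. The expansion of $\varphi$ at $2z$ gives $\E_0\Lambda(\omega')^2\le C_R$ for $\|\omega'\|\le R$. The corresponding part of $a$ is thus bounded in $L^2(\PP_0)$. By \eqref{eq:lan}, the rest of $a$ has mean at most $2\Pi(\|\omega'\|>R)$. Letting $\eps\to0$ and then $R\to\infty$ shows that $\E_0\min(a,a')\to0$.

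The joint law is therefore within $o(1)$ of a measure whose conditional law given the data is $\widehat\Pi$. The two data marginals are also within $o(1)$ of each other, so
\begin{align*}
\E\big\|\mathrm{Law}(W,W'\mid I_k)-\widehat\Pi\big\|_{\TV}\to0 .
\end{align*}

\emph{Identification of the covariance.} For fixed data, the matrices $A_j$ and $F_j$ are fixed. Under $\widehat\Pi$, the law of $W'$ is its Gaussian prior multiplied by the exponential of a concave quadratic function. It is thus Gaussian, and its covariance does not depend on $\lambda$. This covariance is that of a linear Gaussian model in which $z_j$ is measured with information matrix $\eps F_j$ for $j<k$. In that model, $z_{j+1}=(\Id+\eps A_j)z_j$ plus an independent noise of covariance $\eps Q$. By the Kalman recursion, the covariance of $z_k(W')$ is given by \eqref{eq:kalman}. \qed

\section{Proof of Lemma \ref{lem:filter}}\label{app:filter}

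Let $D_k=X_k-\bar x_k$. Gronwall's lemma gives $|D_k|\le C_1\sqrt\eps Z$, where $C_1$ does not depend on $m$. Let $\chi_k$ be $\psi_m(Y_k,\bar x_k,U_k)$ minus its conditional mean given the past and $X_k$. By \eqref{eq:dyn} and \eqref{eq:filter}, the error $E_k=D_k-\widehat D_k$ satisfies
\begin{align*}
E_{k+1}=\big(\Id+\eps(A_k-P(\eps k)F_k)\big)E_k+\eps\big(\xi_k-P(\eps k)\chi_k\big)+\eps q_k,\qquad E_0=\sqrt\eps z .
\end{align*}
Here $q_k$ collects the linearisation errors of $b$ and of the mean of $\psi_m$. For any $\theta_1>0$, Assumption \ref{as:dyn} and Lemma \ref{lem:score}(iii) give $m$ and $C$ such that $|q_k|\le(\theta_1+C|D_k|)|D_k|$, and such that the conditional covariance of $\chi_k$ is at most $F_k+(\theta_1+C|D_k|)\Id$.

The transition matrices $\Phi_{k,j}$ of this recursion do not depend on $m$, and $\Phi_{k,j}-\Phi(\eps k,\eps j)\to0$ uniformly. Set
\begin{align*}
N_k&=\sqrt\eps\sum_{j<k}\Phi_{k,j+1}\big(\xi_j-P(\eps j)\chi_j\big),\\
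R_k&=\big(\Phi_{k,0}-\Phi(\eps k,0)\big)z+\sqrt\eps\sum_{j<k}\Phi_{k,j+1}q_j .
\end{align*}
The bound on $R_k$ follows for $\theta_1$ small enough. The terms of $N_k$ are martingale increments and $|\chi_j|\le4m$, so Burkholder's inequality bounds $\E|N_k|^8$. Finally, $\xi_j$ and $\chi_j$ are conditionally independent. Up to the stated error, $\E|N_k|^2$ is thus at most a Riemann sum for the trace of the integral in \eqref{eq:voc}. \qed

\section{Proof of Lemma \ref{lem:cycle}}\label{app:cycle}

\emph{The transfer.} Let $u$ steer $\hat x$ to $x(0)$ in time $\tau$ along a trajectory $y(t)$, and extend it beyond $\tau$. Draw $U_k=u(t_k)$, with independent $t_k$ uniform on $[\eps k,\eps(k+1)]$. Then
\begin{align*}
y(\eps(k+1))=y(\eps k)+\eps b(y(\eps k),U_k)+\eps\beta_k+O(\eps^2),
\end{align*}
where the $\beta_k$ are independent, centred and bounded. By Gronwall's lemma and Doob's inequality, the noise-free discrete trajectory ends at expected distance at most $C\sqrt\eps$ from $x(0)$. The constant does not depend on $u$, and some realisation achieves the bound. Selecting one realisation for each point of a finite $\sqrt\eps$-net makes the transfer a measurable function of $\hat x$.

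The scaled error during the transfer, and the scaled deviation $z$ from $x(0)$ at its end, are at most $C(e+G_1)$. The moments of $G_1$ are bounded independently of $T$ and $\eps$. The expected cost of the transfer and $\E|z|^2$ are thus at most $C(1+e^2)$.

\emph{The plan.} Apply Lemma \ref{lem:filter} conditionally on $z$. We have $Z\le C(e+G_2)$, where the moments of $G_2$ are bounded in terms of $T$. Since $\sqrt\eps e\le\delta$,
\begin{align*}
|R_k|\le C\theta(e+G_2)+C_{\theta,T}(\delta e+\sqrt\eps\,G_2^2).
\end{align*}
Given $\theta'\in(0,1)$, choose first $\theta$, then $\delta$, and then $\eps$ small. We obtain
\begin{align*}
|R_k|\le\theta'e+G_3,\qquad(\E G_3^8)^{1/8}\le\theta',\qquad\E|N_k|^2\le\tr P(\eps k)+\theta' .
\end{align*}
The variable $N_k$ is centred given $z$. For $\theta'$ small in terms of $T$, it follows that
\begin{align}
\eps^{-1}\E|X_k-\widehat X_k|^2\le\tr P(\eps k)+\big(C|\Phi(\eps k,0)|^2+T^{-1}\big)(1+e^2).\label{eq:cycle}
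\end{align}
Moreover, $|X_k-x(\eps k)|\le C_T(\delta+\sqrt\eps\,G_2+\eps)$. By uniform continuity, the expected control cost is within $1$ of $\int_0^Hg^c$ when $\delta$ and $\eps$ are small.

Summing \eqref{eq:cycle} and using Lemma \ref{lem:plan} gives the first bound. At the last step, \eqref{eq:cycle} gives $\E e'^2\le CT^{1/4}+CT^{-1/2}e^2$, which is the second bound for large $T$. Finally,
\begin{align*}
e'\le(CT^{-1/4}+\theta')e+G_4\le e/2+G_4,
\end{align*}
where $\E G_4^8\le C_T$. Hence $\PP(\sqrt\eps e'>\delta)\le\PP(G_4>\delta/(2\sqrt\eps))\le C_T\eps^4$. \qed

\section{Proof of Lemma \ref{lem:reloc}}\label{app:reloc}

Take the plan of Assumption \ref{as:global}(b) for $\delta/2$. The pairs of initial states whose trajectories end at distance at least $\delta/2$ form a compact set $\mathcal K$. For each such pair, the observation laws differ at some time. By continuity, there are then a time interval $J$ and a measurable set $B$ such that
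\begin{align*}
\Psi_{J,B}(x(0))=\int_J\int_B\rho(y,x(t),u(t))\,\mathrm dy\,\mathrm dt
\end{align*}
takes different values at the two states. These functions are continuous. Finitely many of them therefore form a map $\Psi$ with $|\Psi(x)-\Psi(x')|\ge3c$ on $\mathcal K$, for some $c>0$.

Apply the sampled plan from an initial state $x$, and let $\widehat\Psi$ have the coordinates $\eps\sum_{\eps k\in J}\mathbf 1_B(Y_k)$. By Gronwall's lemma and the eighth moment of the noise path, the state stays within any fixed distance of the noise-free trajectory, except with probability $O(\eps^4)$. Together with the Azuma--Hoeffding inequality, this gives $|\widehat\Psi-\Psi(x)|<c$ and a final deviation below $\delta/2$, except with probability $O(\eps^4)$. The bound is uniform in $x$.

Fix a finite set whose image under $\Psi$ is $c$-dense in $\Psi(\T^n)$, and let $x'$ minimise $|\widehat\Psi-\Psi(x')|$ over it. On the above event, $|\Psi(x')-\Psi(x)|<3c$, so $(x,x')\notin\mathcal K$. The endpoint of the trajectory from $x'$ is then within $\delta$ of the final state. \qed

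\section{Proof of Theorem \ref{thm:regulation}}\label{app:regulation}

Write $g(x)=d(x,0)^2$, and let $r_0>0$ be such that $F=0$ on $\{g<r_0^2\}$. Then $F\preceq Cg\,\Id$, so $\kappa>0$. The gradients of $h$ span $\R^2$, so some finite measure $\nu_0$ has $M(\nu_0)\succeq\Id$, and $\kappa<\infty$. By homogeneity and elementary calculus,
\begin{align}
\tr M(\nu)^{-1/2}\ge\kappa\Big(\int g\,\mathrm d\nu\Big)^{-1/2},\qquad
\min_{a>0}\big(a+\sigma\kappa a^{-1/2}\big)=3(\kappa\sigma/2)^{2/3}.\label{eq:scaling}
\end{align}

\emph{Upper bound.} Take $\nu$ with $\int g\,\mathrm d\nu=1$ and with $\kappa_\nu=\tr M(\nu)^{-1/2}$ close to $\kappa$. Fix $\lambda>0$ so small that $a=(\lambda\kappa_\nu/2)^{2/3}$ satisfies $a\nu(\T^2)\le1$. Let
\begin{align*}
B=\lfloor(\lambda/\sigma)^{2/3}\rfloor,\qquad\eps=\sigma\sqrt B .
\end{align*}
Then $\eps\to0$ and $B\eps\le\lambda$. Observed once every $B$ steps, the system is that of Proposition \ref{prop:design}, because the known displacement $\eps\sum_ju_j$ can be included in the offset. Give it the control cost $g/\lambda$. Using the probability measure $a\nu+(1-a\nu(\T^2))\delta_0$ in \eqref{eq:design}, we find
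\begin{align*}
\lambda\overline V\le a+\lambda\kappa_\nu a^{-1/2}=3(\lambda\kappa_\nu/2)^{2/3}.
\end{align*}

At the first step of batch $j$, use the offset given by the cyclic controller, and let $\widehat S_j$ be its estimate of $S_{jB}$. At the other steps, use the offset $-\widehat S_j$ and ignore the measurements. Each of these steps costs at most $\E d(S_{jB},\widehat S_j)^2+2\eps^2$. The batch thus costs at most $\lambda\E c_j+2\lambda\eps$. By Proposition \ref{prop:uniform},
\begin{align*}
\mathcal J(\sigma)\le\frac{\lambda\overline V+o(1)}{B}\le(3+o(1))(\kappa_\nu\sigma/2)^{2/3}.
\end{align*}

\emph{Lower bound.} Fix $\theta>0$ and $T>2/\sqrt\theta$, and cut time into windows of $K=\lceil T\sigma^{-4/3}\rceil$ steps. Condition on the whole past at the start of a window. After absorbing the known drift into the offset, we may assume that $S_0=0$ and lift $S_k$ to $\R^2$. All averages below are over $0\le k<K$.

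Let $\nu$ be the average law of $Z_k$, restricted to $\{g\ge r_0^2\}$. Then $M(\nu)$ is the average of $\E F(Z_k)$. Split the average cost as $c_1+c_2$, where $c_1=\int g\,\mathrm d\nu$.

We first bound an estimation error by $c_2$. Let $\delta=\sigma^{1/6}$. Let $\widehat S_k$ be the lift of $-w_k$ nearest to $0$ if $d(w_k,0)\le2\delta$, and let $\widehat S_k=0$ otherwise. In both cases,
\begin{align*}
|S_k-\widehat S_k|\le\min\big(d(Z_k,0),3\delta\big)\qquad\text{on }\{|S_k|\le\delta\}.
\end{align*}
The variance of $S_k$ is $O(\sigma^{2/3})$, so the complementary event contributes $o(\sigma^{2/3})$ to the mean square error. The average $\mathcal E$ of $\E|S_k-\widehat S_k|^2$ therefore satisfies
\begin{align}
\mathcal E\le c_2+9\delta^2r_0^{-2}c_1+o(\sigma^{2/3}).\label{eq:split}
\end{align}

We now bound $\mathcal E$ from below by the argument of van Trees \cite{vantrees}, applied to a perturbation of the path as in \cite{bobrovsky}. Let $v$ be a unit eigenvector of $M(\nu)$ with eigenvalue $\mu$. Set
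\begin{align*}
\gamma=\sigma(\mu+\theta\sigma^{2/3})^{1/2},\qquad a_j=e^{-\gamma(k-j)}-e^{-\gamma k}\quad(0\le j\le k).
\end{align*}
Consider the logarithmic derivative of the joint density of $(S_1,\dots,S_k)$ and the data in the direction $(a_jv)_j$. The offsets are functions of the data, so they are not differentiated. This derivative is a sum of orthogonal terms, one for each drift increment and one for each measurement. Its second moment is
\begin{align*}
\mathcal I_k&=\sigma^{-2}\sum_{j=1}^k(a_j-a_{j-1})^2+\sum_{j<k}a_j^2\,v^\top\E F(Z_j)\,v\\
&\le\frac{\gamma}{2\sigma^2}+\sum_{j<k}e^{-2\gamma(k-j)}\,v^\top\E F(Z_j)\,v .
\end{align*}
The density $\rho_\eta$ is bounded and absolutely continuous, and the prior is Gaussian, so we may integrate by parts for fixed data. The Cauchy--Schwarz inequality then gives
\begin{align*}
(1-e^{-\gamma k})^2\le\mathcal I_k\;\E\big(v^\top(S_k-\widehat S_k)\big)^2 .
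\end{align*}
The average of $\mathcal I_k$ is at most $\gamma/(2\sigma^2)+\mu/(2\gamma)\le(\mu+\theta\sigma^{2/3})^{1/2}/\sigma$. For small $\sigma$, the average of $1-e^{-\gamma k}$ is at least $\beta:=1-2/(T\sqrt\theta)$. Apply the Cauchy--Schwarz inequality over $k$ and add the results for two orthogonal eigenvectors. This yields
\begin{align*}
\mathcal E\ge\beta^2\sigma\tr\big(M(\nu)+\theta\sigma^{2/3}\Id\big)^{-1/2}
\ge\beta^2\sigma\kappa\big(c_1+C\theta\sigma^{2/3}\big)^{-1/2},
\end{align*}
where the last step applies \eqref{eq:scaling} to $\nu+\theta\sigma^{2/3}\nu_0$, and $C=\int g\,\mathrm d\nu_0$. Combining this with \eqref{eq:split} and \eqref{eq:scaling}, we obtain
\begin{align*}
(1+o(1))(c_1+c_2)\ge3\beta^2(\kappa\sigma/2)^{2/3}-C\theta\sigma^{2/3}-o(\sigma^{2/3}).
\end{align*}
The bound is uniform over policies, windows and pasts. Letting $\sigma\to0$, then $T\to\infty$, and then $\theta\to0$ completes the proof. \qed

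\end{document}
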